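# The trade-off between iterations and shots in variational quantum algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training a variational quantum algorithm (VQA) consumes two resources: measurement shots, and iterations of the quantum-classical loop. Shot-adaptive optimizers such as gCANS aim to save both. We prove that on general non-convex landscapes no optimizer can minimize both, and we find the exchange rate. Consider a circuit with $d$ Pauli rotations, and the task of descending to a point where every partial derivative has magnitude at most $\epsilon$. At high precision, with on the order of $d^\alpha/\epsilon$ iterations, the optimal number of shots is $\epsilon^{-\max\{3,\,1+1/\alpha\}}$, up to a factor of $d$ and logarithms. There is therefore a transition at $\sqrt d/\epsilon$ iterations. Further iterations save almost no shots, while fewer iterations force a worse power of the precision. The upper bound comes from an optimizer that allocates shots across derivatives of several orders. The lower bound holds for every black-box optimizer, even when the trainable part of the circuit is one layer of single-qubit rotations.

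## I. Introduction

A VQA alternates between measuring a parameterized quantum circuit and updating its parameters classically. Each shot takes device time, and each round trip adds latency. Gu, Lowe, Dub, Coles and Arrasmith [1] argued that a practical optimizer must be economical in both respects. Their gCANS method, a successor to iCANS [2], reduced both counts in simulations. They also proved geometric convergence for strongly convex costs, assuming exact knowledge of the gradient norm and the variances.

This leaves a basic question open. On the non-convex landscapes that circuits actually produce, can one optimizer be best in both resources? Later work designed and compared latency-aware methods [3, 4]. Those results concern particular algorithms, so they cannot tell whether the tension between iterations and shots is unavoidable.

Here we show that it is. An optimizer that uses few iterations must move far in each one, which requires information about high-order derivatives. There are many such derivatives, but they are needed only to low accuracy. These two effects balance at $\sqrt d/\epsilon$ iterations, and below that point the shot count rises steeply. We determine its exponent in $1/\epsilon$ for every iteration budget $d^\alpha/\epsilon$ with $\alpha>0$.

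We first review derivative estimation and earlier bounds. We then present the shot allocation rule, state the upper and lower bounds, and discuss their consequences. The appendices contain the proofs.

## II. Background

We consider costs $f(\theta)=\langle0|U^\dagger(\theta)AU(\theta)|0\rangle$ with $\theta\in\mathbb R^d$. The Pauli coefficients of $A$ are normalized to have absolute sum one. A shot of weighted random sampling, as used in [1], then returns $\pm1$ with mean $f(\theta)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(d/\epsilon)$.

### A. Unbiased estimators of derivatives

When each parameter enters through one Pauli rotation, the parameter-shift rule can be iterated [5]. For any index sequence $I=(i_1,\dots,i_j)$, with repetitions allowed,

$$
\partial_If(\theta)=\mathbb E_{\sigma\in\{\pm1\}^j}\Big[\sigma_1\cdots\sigma_j\,f\Big(\theta+\frac\pi2\sum_{a=1}^j\sigma_ae_{i_a}\Big)\Big]. \tag{1}
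$$

Thus $|\partial_If|\le1$, and one shot gives an unbiased $\pm1$ estimate of any partial derivative of any order.

### B. Shot-adaptive and surrogate methods

For Euclidean gradient tolerance $\epsilon$, the idealized gain estimate of [1] yields $O(d/\epsilon^2)$ iterations and $O(d^3/\epsilon^4)$ shots. Menickelly, Ha and Otten [3] contrast stochastic gradient descent, with $O(\epsilon^{-4})$ iterations, against a line search with $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-6})$ shots, where we suppress the dimension. Ito [4] includes latency in the gain-per-shot criterion. Nguyen, Mukherjee and Phan [6] use variance reduction to obtain an $\epsilon^{-3}$ bound on cost evaluations.

Our optimizer combines two known ideas. The first is to descend on a local high-order model, as in classical tensor methods [7] and quantum surrogates [8, 9]. The second, due to Arjevani et al. [10], is to update a gradient estimate by integrating noisy second derivatives along the optimization path. We apply that update at every order.

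### C. Lower bounds

Harrow and Napp [11] proved black-box shot lower bounds near the optimum of a convex VQA. Classically, hidden paths and chains give lower bounds for finding stationary points [12, 13], including an $\epsilon^{-3}$ bound for adversarially designed derivative noise [10]. Trade-offs between rounds and exact queries are known in constant dimension [14, 15], and round lower bounds are known in very high dimension [15].

These classical instances are not circuit landscapes, which are bounded and have trigonometric degree one in each parameter. We keep the idea of a hidden chain, but build it within those constraints and conceal it using ordinary shot noise. We know of no earlier lower bound that links iterations to shots for VQAs.

## III. Shot Allocation Across Derivative Orders

The optimizer has one free parameter, an integer $m\ge2$. Each iteration travels an $\ell_1$ path length of $1/m$. For $0<\epsilon\le1$, let $p$ be the least positive integer with $m^p\ge8/\epsilon$, and put $K_0=\lfloor8m/\epsilon\rfloor+1$.

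We maintain estimates $H_I\approx\partial_If(\theta)$ for $1\le|I|\le p$. They predict the gradient at $\theta+v$ through

$$
G_i(v)=\sum_{j=0}^{p-1}\frac1{j!}\sum_{i_1,\dots,i_j}H_{i\,i_1\cdots i_j}\,v_{i_1}\cdots v_{i_j}. \tag{2}
$$

A derivative of order $j$ enters this prediction with weight at most $m^{1-j}$. We therefore assign it the accuracy $a_j$ and shot count $s_j$ given by

$$
a_j=\frac{\epsilon\,m^{j-1}}{24},\qquad s_j=\left\lceil\frac{6\ln(20pd^pK_0)}{a_j^2}\right\rceil. \tag{3}
$$

No variance or gradient norm has to be known.

**Algorithm 1.** Start at $\theta=\theta_0$. For $k=0,\dots,K_0-1$, do the following.

1. If $m$ divides $k$, reset each $H_I$ to the average of $s_{|I|}$ single-shot estimates of $\partial_If(\theta)$.
2. Otherwise, let $v$ be the previous displacement. If $v\ne0$, make $s_{|I|}$ independent trials for each $I$, executing each trial with probability $1/m$. An executed trial draws $i$ with probability $|v_i|/\|v\|_1$ and $u$ uniformly in $[0,1]$. It takes a single-shot estimate $X$ of $\partial_i\partial_If(\theta-uv)$ and adds $m\|v\|_1\operatorname{sign}(v_i)X/s_{|I|}$ to $H_I$.
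3. Set $v=0$ and $q=\lceil4/(m\epsilon)\rceil$. Repeat the following $q$ times. If $\|G(v)\|_\infty\le3\epsilon/4$, return $\theta+v$. Otherwise choose $i$ maximizing $|G_i(v)|$ and subtract $\operatorname{sign}(G_i(v))/(mq)$ from $v_i$.
4. Replace $\theta$ by $\theta+v$.

The shots of one iteration form a single batch, and step 3 is entirely classical.

## IV. Complexity Analysis

We work under the following assumptions.

1. Each $\theta_i$ enters through one Pauli rotation. The rest of the circuit is fixed and is a black box to the optimizer.
2. A shot at any chosen $\theta$ returns an independent $\pm1$ outcome with mean $f(\theta)$.
3. An *iteration* is a batch of shots, at arbitrary parameter values, chosen using the outcomes of earlier batches. Classical computation and randomness are free.
4. Given $\theta_0$, the optimizer must return, with probability at least $2/3$, a point satisfying

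$$
\|\nabla f(\theta)\|_\infty\le\epsilon,\qquad f(\theta)\le f(\theta_0). \tag{4}
$$

The second condition in (4) prevents the optimizer from answering with a point on a higher barren plateau [16]. Let $S^*(d,\epsilon,K)$ be the smallest shot budget with which some optimizer solves every instance within $K$ iterations.

**Theorem 1 (Upper bound).** *For all $d\ge2$, $0<\epsilon\le1$ and $2\le m\le d$, Algorithm 1 solves (4) using at most $8m/\epsilon+1$ iterations and*

$$
\tilde O\!\left(\frac d{\epsilon^3}\max\Big\{1,\frac d{m^2}\Big\}^{p-1}\right)\ \text{shots}. \tag{5}
$$

**Theorem 2 (Lower bound).** *Fix $\kappa>0$ and an integer $p\ge1$. Let $\epsilon$ be sufficiently small and put $\ell=\lceil\ln(1/\epsilon)\rceil$. Suppose that the integers $m,d$ satisfy*

$$
\epsilon^{-\kappa}\le m\le\sqrt d,\qquad d\le\epsilon^{-1/4},\qquad m^{p-1}\le\epsilon^{-1}\ell^{-20}.
$$

*Then, for $K\le m/(\epsilon\ell^{21})$,*

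$$
S^*(d,\epsilon,K)=\tilde\Omega\!\left(\frac1m\cdot\frac d{\epsilon^3}\Big(\frac d{m^2}\Big)^{p-1}\right). \tag{6}
$$

*For $p=1$ the bound holds for every $K$.*

For the same $m$ and $p$, the two bounds differ by a factor $m\le\sqrt d$ and logarithms. Together they give our main result.

**Theorem 3 (Iteration–shot trade-off).** *Fix $\alpha,\kappa>0$. Let $\epsilon\to0$ with $\epsilon^{-\kappa}\le d\le\epsilon^{-1/4}$, and let $K=17d^\alpha/\epsilon$. If $\alpha<1/2$, then*

$$
\tilde\Omega\big(d^\alpha\,\epsilon^{-1-1/\alpha}\big)\le S^*(d,\epsilon,K)\le\tilde O\big(d\,\epsilon^{-1-1/\alpha}\big).
$$

*If $\alpha\ge1/2$, or if iterations are unlimited, then*

$$
d^{1-o(1)}\epsilon^{-3}\le S^*(d,\epsilon,K)\le\tilde O\big(d\,\epsilon^{-3}\big).
$$

*The upper bounds hold for all $d\ge2$.*

Since $d$ may be an arbitrarily small power of $1/\epsilon$, no polynomial prefactor in $d$ can buy a smaller exponent than $\max\{3,1+1/\alpha\}$. The following table gives examples, omitting constants and logarithms.

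| Iterations | Shots sufficient | Shots necessary |
|---|---|---|
| $d^{1/2}/\epsilon$ or more | $d\,\epsilon^{-3}$ | $d^{1-o(1)}\epsilon^{-3}$ |
| $d^{1/3}/\epsilon$ | $d\,\epsilon^{-4}$ | $d^{1/3}\epsilon^{-4}$ |
| $d^{1/4}/\epsilon$ | $d\,\epsilon^{-5}$ | $d^{1/4}\epsilon^{-5}$ |
| $1/\epsilon$ | $d^{O(\log(1/\epsilon))}$ | superpolynomial |

The last row uses Theorem 1 with $m=2$ and Theorem 3 with arbitrarily small $\alpha$.

## V. Discussion

The results answer the question of whether few iterations and few shots can be had together.

i) **No optimizer minimizes both.** With enough shots, $O(1/\epsilon)$ iterations suffice. But when $d=\lfloor\epsilon^{-\kappa}\rfloor$ with $\kappa\le1/4$, an optimizer using the nearly optimal $\tilde O(d/\epsilon^3)$ shots needs at least $d^{1/(2+\kappa)-o(1)}/\epsilon$ iterations. As $\kappa\to0$, this meets the $O(\sqrt d/\epsilon)$ iterations of Algorithm 1.

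ii) **Extra shots buy iterations at a known rate.** With $\epsilon^{-\beta}$ shots, where $\beta>3+\kappa$, the least possible number of iterations lies between $d^{1/(\beta-1)-o(1)}/\epsilon$ and $d^{1/(\beta-1-\kappa)+o(1)}/\epsilon$. In particular, no polynomial shot budget extends the logarithmic iteration count of [1] to general landscapes, even for stationarity.

iii) **The gradient-descent guarantees can be improved in both resources at once.** Running Algorithm 1 with $m=\lceil\sqrt d\rceil$ at tolerance $\epsilon/\sqrt d$ gives $\|\nabla f\|_2\le\epsilon$ in $O(d/\epsilon)$ iterations and $\tilde O(d^{5/2}/\epsilon^3)$ shots. The corresponding idealized gCANS bounds are $O(d/\epsilon^2)$ and $O(d^3/\epsilon^4)$.

Several questions remain. We have not closed the factor $m$ between (5) and (6), and the matching lower bound requires $d\le\epsilon^{-1/4}$. Theorem 2 also applies to the Euclidean criterion, but we do not claim that it is tight there. The hard instances are worst-case black boxes, so knowledge of a particular Hamiltonian may help. Finally, Algorithm 1 uses many parameter settings per batch, and a price per distinct circuit would define a different trade-off.

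## References

[1] A. Gu, A. Lowe, P. A. Dub, P. J. Coles and A. Arrasmith, *Adaptive shot allocation for fast convergence in variational quantum algorithms*, arXiv:2108.10434.

[2] J. M. Kübler, A. Arrasmith, L. Cincio and P. J. Coles, *An adaptive optimizer for measurement-frugal variational algorithms*, arXiv:1909.09083.

[3] M. Menickelly, Y. Ha and M. Otten, *Latency considerations for stochastic optimizers in variational quantum algorithms*, arXiv:2201.13438.

[4] K. Ito, *Latency-aware adaptive shot allocation for run-time efficient variational quantum algorithms*, arXiv:2302.04422.

[5] A. Mari, T. R. Bromley and N. Killoran, *Estimating the gradient and higher-order derivatives on quantum hardware*, Phys. Rev. A 103, 012405 (2021).

[6] L. M. Nguyen, S. Mukherjee and D. T. Phan, *Breaking the shot-noise barrier: cached recycled variance-reduced gradients for quantum optimization*, arXiv:2609.38800.

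[7] E. G. Birgin et al., *Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models*, Math. Program. 163, 359 (2017).

[8] B. Koczor and S. C. Benjamin, *Quantum analytic descent*, Phys. Rev. Research 4, 023017 (2022).

[9] S. Lerch et al., *Efficient quantum-enhanced classical simulation for patches of quantum landscapes*, arXiv:2411.19896.

[10] Y. Arjevani et al., *Second-order information in non-convex stochastic optimization: power and limitations*, COLT (2020).

[11] A. Harrow and J. Napp, *Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms*, arXiv:1901.05374.

[12] S. A. Vavasis, *Black-box complexity of local minimization*, SIAM J. Optim. 3, 60 (1993).

[13] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, *Lower bounds for finding stationary points I*, arXiv:1710.11606.

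[14] S. Brânzei and J. Li, *The query complexity of local search and Brouwer in rounds*, arXiv:2101.00061.

[15] H. Zhou, A. Han, A. Takeda and M. Sugiyama, *The adaptive complexity of finding a stationary point*, arXiv:2505.09045.

[16] J. R. McClean et al., *Barren plateaus in quantum neural network training landscapes*, Nat. Commun. 9, 4812 (2018).

[17] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. 3, 100 (1975).

[18] A. Yu. Kitaev, *Quantum measurements and the Abelian stabilizer problem*, arXiv:quant-ph/9511026.

## Appendix A: Proof of Theorem 1

We use Freedman's inequality [17]. If a martingale starts at zero, has increments bounded by $c$, and has total conditional variance at most $V$, then its final magnitude exceeds $a$ with probability at most $2\exp[-a^2/(2V+2ca/3)]$.

**Accuracy of the estimates.** Fix $I$ with $|I|=j$. By the fundamental theorem of calculus, each trial in step 2 has conditional mean

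$$
\big(\partial_If(\theta)-\partial_If(\theta-v)\big)/s_j.
$$

The error $H_I-\partial_If(\theta)$ is therefore a sum of martingale differences, counted from the latest reset. Each is bounded by $2/s_j$. The reset contributes variance at most $1/s_j$. There are fewer than $ms_j$ subsequent trials, each with variance at most $1/(ms_j^2)$. Hence $V\le2/s_j$.

Minimality of $p$ gives $a_j\le1/3$. The error thus exceeds $a_j$ with probability at most $2e^{-s_ja_j^2/6}$. By a union bound, with probability at least $9/10$, all estimates meet their accuracies in all iterations. We work on this event.

**Iterations.** For $\|v\|_1\le1/m$, Taylor's theorem and (1) give

$$
\|G(v)-\nabla f(\theta+v)\|_\infty\le\frac{m^{-p}}{p!}+\sum_{j=1}^p\frac{a_jm^{1-j}}{(j-1)!}\le\frac\epsilon4.
$$

A returned point therefore has $\|\nabla f\|_\infty\le\epsilon$.

Every coordinate move has length $h=1/(mq)\le\epsilon/4$ and starts with a downhill slope of at least $\epsilon/2$. Since $|\partial_i^2f|\le1$, it lowers $f$ by at least $h\epsilon/2-h^2/2\ge h\epsilon/4$. A completed iteration lowers $f$ by at least $\epsilon/(4m)$. As $|f|\le1$, the algorithm returns a solution of (4) within $K_0$ iterations.

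**Shots.** A block of $m$ iterations uses at most $2\sum_jd^js_j$ shots in expectation, and there are $O(1/\epsilon)$ blocks. The expected total is

$$
\tilde O\Big(\epsilon^{-3}\sum_{j=1}^pd^jm^{-2(j-1)}\Big).
$$

Since $p=O(\log(8/\epsilon))$, this is bounded by (5). Aborting at ten times this bound leaves a success probability of at least $4/5$. ∎

## Appendix B: Proof of Theorem 2

The hard landscape has about $1/\epsilon$ stages. Entering a stage requires setting certain angles near a secret password. The slope toward the next password comes from a chain of $m$ hidden groups of parameters, which we call *sites*. Each site moves by about $1/m$, and consecutive sites are coupled $p$ at a time. Following the chain takes many iterations, while searching for a later part of it takes many shots.

The main difficulty is to realize this with a bounded observable without creating any other solution of (4). Sections 1–3 give the construction, Sections 4–5 locate its solutions, and Section 6 bounds the cost of reaching them.

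All asymptotic notation refers to $\epsilon\to0$, with constants depending only on $p$ and $\kappa$. *Negligible* means smaller than every fixed power of $\epsilon$. Set

$$
\eta=\epsilon\ell^{10},\quad T=\lfloor\ell^{-10}/\eta\rfloor,\quad D=\lfloor d/\ell\rfloor,\quad r=1/m,\quad\rho=\epsilon^{1/7},\quad\delta=\rho/r.
$$

Let $P=\max\{p,4\}$ and $b=\lceil2/\kappa\rceil$, and choose $N=2^n\in[\ell^2,2\ell^2)$. The hypotheses imply

$$
\epsilon^{1/8}\le r\le\epsilon^\kappa,\qquad\epsilon^{1/7}\le\delta\le\epsilon^{1/56},\qquad D\rho^2=o(1),\qquad\eta m^{P-1}\le\ell^{-10}. \tag{7}
$$

Every parameter prepares its own qubit in the state $\cos(\theta/2)|0\rangle+\sin(\theta/2)|1\rangle$. We write $|\psi\rangle$ for the product state and take $\theta_0=0$.

### 1. Dials

A *dial* consists of $\ell^2$ qubits. Measure each with the POVM $(I+Z\cos\xi+X\sin\xi)\,d\xi/2\pi$. The outcome has density $(1+\cos(\xi-\theta))/2\pi$. The dial's angle is the argument of the average of the values $e^{i\xi}$. The dial fails if this average has modulus below $1/4$.

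We use two registers of $\ell^2$ dials, with angle vectors $z^0,z^1$.

We also encode a long time coordinate by multiscale phase estimation [18]. Choose $J$ with $2^J2\pi\in[16T,32T)$, and take further dials with angles $\vartheta_0,\dots,\vartheta_J$. Decode $\tau\in\mathbb R/(2^J2\pi\mathbb Z)$ by requiring $\tau\equiv\vartheta_0\pmod{2\pi}$ and requiring $\tau/2^i$ to be within circular distance $1$ of $\vartheta_i$ for every $i$.

The *reading* is $\omega=(\tau,z^0,z^1)$. It is $\bot$ if a dial fails or no such $\tau$ exists. Distances between readings are circular sup-norm distances.

**Lemma 1.** *The reading is well defined and has the following properties.*

*(a) Its distribution can be translated with any velocity of sup-norm $O(1)$, preserving $\Pr[\bot]$, by a parameter velocity with $\|\dot\theta\|_1=O(\ell^4)$.*

*(b) If $\Pr[\bot]\le1/2$, there is a point $\omega^\circ$ such that, except with negligible probability, the reading is $\bot$ or lies within $o(1)$ of $\omega^\circ$.*

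*(c) At $\theta=0$, the reading lies within $o(1)$ of zero except with negligible probability.*

*Proof.* Two distinct decodings would differ by $2\pi2^a$ times an odd integer, for some $a<J$. Their predictions for dial $a+1$ would differ by $\pi>2$, which is impossible.

For (a), shift all angles within each dial equally. To translate $\tau$, use relative speed $2^{-i}$ on time dial $i$.

By Hoeffding's inequality, all dial averages are within $\ell^{-1/4}$ of their means except with negligible probability. On this event, any two non-failing outcomes have dial angles within $o(1)$ of each other. The uniqueness argument then puts their decoded times within $o(1)$ as well. This proves (b). At $\theta=0$ every dial mean is $1/2$, which gives (c). ∎

### 2. Sites

There are $2D$ identical sites, arranged in pairs of twins $j,\bar j$. A site has levels $i=0,\dots,2n$, each containing $b$ qubits. We use coordinates $t=\tan(\theta/2)$, denoted $t_i^{(1)},\dots,t_i^{(b)}$, and abbreviate $t_i=t_i^{(1)}$ and $t_i'=t_i^{(2)}$. Put

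$$
r_i=\begin{cases}\rho,&i<n,\\ r,&i\ge n,\end{cases}\qquad x_i=t_i/r_i,\qquad x_i'=t_i'/r_i,\qquad c_i=r_i^2/r_{i+1}\le r_i.
$$

For a real multilinear polynomial $R$ in some of the $t$ variables, define

$$
Q[R]=R^2\Big/\prod(1+t^2),
$$

with the product taken over those variables. This is the expectation of $|R\rangle\langle R|$, where the amplitudes of $|R\rangle$ are the coefficients of $R$. Such expressions extend continuously to $\theta=\pi$.

The *constraints* of a site are the polynomials

$$
t_i^{(a)}-t_i\ \ (a\ge2),\qquad t_it_i'-c_it_{i+1}\ \ (i<2n),\qquad\prod_{a=1}^bt_{2n}^{(a)}. \tag{8}
$$

The first two families encourage $x_i=x_0^{2^i}$. We call the last polynomial the *guard*. The site energy and site output are

$$
U=\frac1\ell\sum_{R\text{ in }(8)}Q[R]+\eta r\Big(\tfrac14Q[x_{n-1}]+2p\,Q[x_{n-1}(1-x_0)]+Q[x_{2n}]\Big), \tag{9}
$$

$$
u=(t_0+t_n)/r=\delta x_0+x_n.
$$

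We call the three terms in parentheses in (9) the *soft terms*. The function $U$ is the expectation of a positive operator of norm $O(n/\ell+\eta/\rho^4)=o(1)$.

Call the qubits carrying $t_0$ and $t_n$ the *output qubits*, and define

$$
w=\prod_{\text{all output qubits}}(1+t^2)^{-1}.
$$

The dials and sites use $O(\ell^4+D\log\ell)\le d$ parameters. Any remaining parameters are idle.

### 3. The landscape

Choose independent uniform passwords $\zeta^1,\dots,\zeta^T\in\{\pm1\}^{\ell^2}$. Let $\Delta_k\in[0,\pi]$ be the distance from $z^{k\bmod2}$ to $\zeta^k$.

For each stage $k=0,\dots,T-1$, independently choose a uniformly random sequence of sites $j_1,\dots,j_m$ from distinct pairs. Its *links* and *chain term* are

$$
L_{k,a}=(u_{j_a}-u_{\bar j_a})\prod_{\max\{1,a-p+1\}\le c<a}u_{j_c},\qquad C_k=\frac wm\sum_{a=1}^m\lambda_{k,a}L_{k,a}. \tag{10}
$$

Here $\lambda_{k,a}=1$ for $a\le m/2$, and $\lambda_{k,a}=5-\Delta_{k+1}$ otherwise. All these weights lie in $[1,5]$.

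Write $[x]=\min\{1,\max\{0,x\}\}$. Representing $\tau$ in a fundamental interval starting at $-3$, define

$$
\beta_k=\big[\tfrac72-|\tau-4k-\tfrac52|\big],\qquad g_k=\big[3-2|\tau-4k-\tfrac72|\big]\,[4-5\Delta_k],
$$

omitting the second factor in $g_0$. The function $\beta_k$ rises on $[4k-1,4k]$, equals one on $[4k,4k+5]$, and falls on $[4k+5,4k+6]$. The time supports of the $g_k$ lie in the separated intervals $[4k+2,4k+5]$.

Define the barrier

$$
B=\sum_{k=1}^T\beta_k[4\Delta_k-1]+\big[2\|(z^0,z^1)\|_\infty-3\big]+\big[\operatorname{dist}(\tau,\mathcal I)\big],
$$

where $\mathcal I$ is the arc from $-1$ to $4T+1$. Thus $0\le B\le4$. Let $\Theta$ be a 1-Lipschitz function on the time circle, of magnitude $O(T)$, equal to $\tau$ for $-2\le\tau\le4T+2$. At $\bot$, set $B=1$ and $\Theta=g_k=0$.

The landscape is $f=\mathbb E_\omega F$, where

$$
16F=B+1-\prod_j(1-U_j)-20\eta\Theta-\eta\sum_{k=0}^{T-1}g_kC_k. \tag{11}
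$$

**Lemma 2.** *We have $|\eta C_k|=O(\ell^{-10})$ and $|F|\le1/2$, also after deleting any links. The function $f$ is produced by the layer of rotations, followed by a fixed unitary and a Pauli measurement on one ancilla.*

*Proof.* Split $L_{k,a}$ into its first factor and the remaining product. Regard these as multilinear polynomials in the output coordinates, with coefficient vectors $|v_a\rangle$ and $|v_a'\rangle$ on all output qubits. Then $wL_{k,a}$ is the expectation of the Hermitian part of $|v_a\rangle\langle v_a'|$.

The vectors have norms $O(m)$ and $O(m^{p-1})$. For $p\ge2$, each family is orthogonal, because different links excite different sets of sites. Hence $C_k$ is represented by an operator of norm $O(m^{p-1})$. For $p=1$, the triangle inequality gives $O(m)$. The first claim follows from (7).

For each reading, (11) is consequently the expectation of an operator of norm at most $5+o(1)$. Integrating against the dial POVM gives $f=\langle\psi|A'|\psi\rangle$ with $\|A'\|\le1/2$. Finally, dilate the two-outcome POVM $(I\pm A')/2$. ∎

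### 4. Sites at a stationary point

Fix a solution $\theta$ of (4). Lemma 1(c) gives $f(0)=O(\eta)$, so (11) and Lemma 2 imply

$$
\mathbb EB+1-\prod_j(1-U_j)=O(\ell^{-10}). \tag{12}
$$

In particular, $\Pr[\bot]=o(1)$, and Lemma 1(b) supplies a point $\omega^\circ$. At most one $g_k$ is nonzero within $o(1)$ of $\omega^\circ$. Fix that $k$, choosing arbitrarily if there is none.

As a function of the site parameters, the expected last sum in (11) is

$$
C=\frac wm\sum_a\bar\lambda_aL_{k,a},\qquad\bar\lambda_a=\mathbb E[g_k\lambda_{k,a}]\in[0,5],
$$

up to an operator of negligible norm. By (1), that remainder also has negligible derivatives.

**Lemma 3.** *Every site has $-o(1)\le u_j\le1+o(1)$, and $w=1-o(1)$. If all $\bar\lambda_a\ge1-o(1)$, then all $L_{k,a}=1+o(1)$.*

*Proof.* We repeatedly use $|\dot f|\le\epsilon\|\dot\theta\|_1$ for suitably chosen velocities.

*Step 1: confinement.* By (12), every constraint satisfies $Q[R]=O(\ell^{-9})$. Since $Q[t-t']=\sin^2((\theta-\theta')/2)$, the angles within a level agree up to $o(1)$ modulo $2\pi$. The guard then forces $t_{2n}=o(1)$.

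If $|\cos(\theta_{i+1}/2)|\ge1/2$, the product constraint gives

$$
|\sin(\theta_i/2)\sin(\theta_i'/2)|\le2c_i+o(1).
$$

Descending through the levels shows that all site coordinates $t$ are $o(1)$, uniformly.

For a given site, put $\sigma=2(2\ell U)^{1/4}$. Each constraint then has $|R|\le\sigma^2/4$, so

$$
t_i^2\le c_i|t_{i+1}|+\sigma^2/2\le\max\{2c_i|t_{i+1}|,\sigma^2\}.
$$

Start from $|t_{2n}|\le1$ and use $c_i=r_i^2/r_{i+1}\le r_i$. Downward induction gives $|t_i|\le\max\{2r_im^{2^{i-2n}},\sigma\}$. As $m^{1/N}=1+o(1)$,

$$
|t_i|\le\max\{3r_i,\sigma\}\qquad(i\le n). \tag{13}
$$

*Step 2: bounded outputs.* At one site, take the velocity $\dot t_i^{(a)}=2^it_i^{(a)}$. It has $\|\dot\theta\|_1=O(\ell^4)$.

Every polynomial in (9), other than $x_{n-1}(1-x_0)$, satisfies $\dot R=\mu R$, where $\mu$ is at least the rate $2^i$ of each of its variables. Since all $t=o(1)$, this gives $\dot Q[R]\ge\mu Q[R]$. For the exceptional polynomial, $x_0(1-x_0)\le1/4$ gives

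$$
\dot Q[x_{n-1}(1-x_0)]\ge\tfrac N2Q[x_{n-1}(1-x_0)]-\tfrac12Q[x_{n-1}].
$$

The first soft term has $\mu=N/2$ and absorbs this loss. Therefore $\dot U\ge U$.

Let $M$ be the maximum of $1$ and all values $|t|/r$ on output qubits. At most $p$ links change under this velocity, each at rate $O(NM^P)$. Also $\dot w=O(Nr^2M^2)w$, and

$$
w\sum_a|L_{k,a}|=O\Big(M^{P-2}w\big(m+\textstyle\sum_ju_j^2\big)\Big)=O(M^{P-2}m^2),
$$

because $w\sum_{\rm outputs}t^2\le1$. Hence $\dot C=O(NrM^P)$.

The factor $W_j=\prod_{j'\ne j}(1-U_{j'})$ multiplying $\dot U_j$ is $1-o(1)$ by (12). Stationarity therefore implies, at every site,

$$
U=O(\ell^4\epsilon+\ell^2\eta rM^P). \tag{14}
$$

Suppose that $M>3$. At a site attaining $M$, (13) gives $(rM)^4\le32\ell U$. Since $rM\le1$, (7) gives $\eta rM^P\le\ell^{-10}(rM)^4$. Thus (14) yields $(rM)^4=O(\ell^5\epsilon)$, contradicting $r^4\ge\epsilon^{1/2}$.

So $M\le3$, and every site has $U=O(\eta\ell^{-6})$. In the $x$ coordinates, the copy and product constraints now hold up to

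$$
\gamma=\sqrt{\ell\eta}/\rho^2=\tilde O(\epsilon^{3/14}).
$$

Note that $\tilde O(\gamma)=o(\delta)$. Moreover, $\sigma\le\rho$, so (13) gives $|x_i|\le3$ for $i\le n$.

Put $y=x_0$, $s=y^N$ and $s'=Ny^{N-1}$. While the $x_i$ are bounded, errors grow by at most a constant factor per level, and there are $O(\log\ell)$ levels. Consequently,

$$
x_i=y^{2^i}+\tilde O(\gamma)\qquad(i\le n). \tag{15}
$$

*Step 3: reduction to one variable.* Now use the velocity

$$
\dot x_0=1,\qquad\dot x_{i+1}=(x_i+x_i')\dot x_i,
$$

with the same velocity on all copies within a level. It preserves every constraint except the guard.

Let $\Lambda=\sum_ir_i|\dot x_i|/r$, so that $\|\dot\theta\|_1=O(r\Lambda)$. The stationarity tolerance, the derivatives of the denominators in $U$, and the derivative of $w$ each contribute $O(\eta r\ell^{-6}\Lambda)$ to $\dot f$. These estimates use, respectively, $\epsilon=\eta\ell^{-10}$, $U=O(\eta\ell^{-6})$ and $M\le3$.

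Suppose that $x_n>1+1/N$. Then $N/2\le|\dot x_n|\le4N$. Above level $n$, all copies exceed one, so the velocities share a sign and at least double at each level. Reverse the velocity if necessary to make that sign positive. We obtain $\dot x_{2n}\ge N^2/2$ and $\Lambda=O(\dot x_{2n})$.

In units of $\eta r$, the numerator of the last soft term contributes at least $\dot x_{2n}$ to $16\dot f$. The guard's numerator contributes nonnegatively. The other soft terms and the links contribute $O(N)$. This contradicts stationarity.

Thus $x_n\le1+1/N$, which proves $-o(1)\le u\le1+o(1)$. It also gives $y^{N^2}\le3$, so (15) extends to all levels, along with

$$
\dot x_i=2^iy^{2^i-1}+\tilde O(\gamma),\qquad\Lambda=O\big(N(\delta+|s'|)\big).
$$

The gradient of the guard term is now $O(r^{2b-1})=O(\epsilon^2)$ and can be ignored.

Define the force on site $j$ by

$$
\phi_j=\frac w{W_j}\sum_a\bar\lambda_a\frac{\partial L_{k,a}}{\partial u_j}.
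$$

The bounds on the outputs give $|\phi_j|\le6p$. Along the curve $x_i=y^{2^i}$, the numerators of the soft terms sum to $s/4+2ps(1-y)^2+s^{2N}$, and $u=\delta y+s$. Differentiating and using $s=s'y/N$, we find that stationarity requires

$$
s'\Big(\tfrac14+2p(1-y)^2+2Ns^{2N-1}-\phi_j\Big)-\phi_j\delta=o(\delta+|s'|). \tag{16}
$$

*Step 4: each site acts as a switch.* If $\phi_j\le1/8$, the parenthesis in (16) is at least $1/8$. Hence $s'=O(\delta)$ and $s=O(\delta)$. Both output coordinates are then $O(\rho)$, and $u_j=o(1)$. We call such a site *off*.

If $\phi_j\ge1/2$, then (16) forces $|s'|=\Omega(\delta/N)$, since the parenthesis is $O(N)$. This gives $|y|^{N-1}\ge\epsilon$, and so $|y|=1+o(1)$.

If $y$ were negative, $s'$ would be negative and the parenthesis would be at least one. The left side of (16) would be at most $-|s'|-\delta/2$, a contradiction. Therefore $y=1+o(1)$. Equation (16) now gives $2Ns^{2N-1}\ge1/4-o(1)$, whence $u_j=1+o(1)$, uniformly.

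Sites absent from the chain term have zero force. The twins $\bar j_a$ have force at most $o(1)$, by the minus sign in (10). Thus every site other than $j_1,\dots,j_m$ is off. It follows that

$$
\sum_{\rm outputs}t^2=O(mr^2+D\rho^2)=o(1),
$$

so $w=1-o(1)$. Every factor of every link is at least $-o(1)$.

Finally, suppose that all $\bar\lambda_a\ge1-o(1)$. If the sites preceding $j_a$ have outputs $1+o(1)$, link $a$ contributes at least $1-o(1)$ to its force, and the other links contribute at least $-o(1)$. Its force therefore exceeds $1/2$. Induction from $a=1$ completes the proof. The errors do not accumulate, because the conclusion for $\phi_j\ge1/2$ is uniform. ∎

### 5. Every solution reveals the last password

We say that a reading *opens* stage $k\ge1$ if it is not $\bot$ and $\Delta_k<1$.

**Lemma 4.** *At any solution of (4), the reading opens stage $T$ with probability $1-o(1)$.*

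*Proof.* The barrier is $O(1)$-Lipschitz, so (12) gives $B(\omega^\circ)=o(1)$. Thus $\tau^\circ$ is within $o(1)$ of $\mathcal I$, and both registers have norm at most $3/2+o(1)$. Also, $\Delta_k(\omega^\circ)\le1/4+o(1)$ whenever $\beta_k(\tau^\circ)=1$.

The function $F$ is Lipschitz and piecewise polynomial in the reading. By Lemma 1(a), derivatives of $f$ along translations are averages of one-sided derivatives of $F$. Stationarity bounds them by $O(\epsilon\ell^4)=o(\eta)$.

First suppose that, for some $0\le k<T$,

$$
|\tau^\circ-4k-\tfrac72|\le\tfrac34,\qquad\Delta_{k+1}(\omega^\circ)\ge\tfrac15. \tag{17}
$$

Then $g_k=1$ near $\omega^\circ$, and Lemma 3 gives $L_{k,a}=1+o(1)$ for all $a$.

Translate register $(k+1)\bmod2$ with velocity $\zeta^{k+1}-z^\circ$, where $z^\circ$ is its value at $\omega^\circ$. Near $\omega^\circ$, circular distances agree with ordinary sup-norm distances. Convexity therefore gives $\dot\Delta_{k+1}\le-1/5+o(1)$, and shows that the norm term in $B$ does not increase.

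Among the password terms of $B$ that involve this register, only the one with index $k+1$ can be nonzero. Thus $\dot B\le0$. The second half of the chain now gives $16\dot f\le-(1/10-o(1))\eta$, a contradiction.

So (17) never holds. Suppose next that $\tau^\circ\le4T+1/2$, and translate with $\dot\tau=1$. Near $\omega^\circ$, every rising $\beta_{k+1}$ is multiplied by zero, so again $\dot B\le0$. Lemma 3 gives $|C_k|\le6$, while $|\dot g_k|\le2$. Hence $16\dot f\le-(8-o(1))\eta$, another contradiction.

We conclude that $\beta_T(\tau^\circ)=1$, so $\Delta_T(\omega^\circ)\le1/4+o(1)$. ∎

### 6. The cost of passing a stage

Generate each shot by first drawing its reading and then drawing a sign with mean $F$. Given $\theta$, the distribution of the reading does not depend on the hidden data.

Let $\nu_k$ be the first iteration containing a shot that opens stage $k$, with $\nu_0=1$ and $\nu_k=\infty$ if there is none. Put

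$$
R_0=\lfloor m/(2p)\rfloor,\qquad S_0=c\,m\eta^{-2}(D/m^2)^p,
$$

where $c>0$ is a sufficiently small constant. For $p=1$, take $R_0=\infty$.

Call stage $k$ *skipped* if $\nu_{k+1}$ is finite and at most $\nu_k$. Call it *cheap* if $\nu_k<\nu_{k+1}<\infty$ and iterations $\nu_k,\dots,\nu_{k+1}-1$ number at most $R_0$ and contain at most $S_0$ shots.

**Lemma 5.** *For any optimizer using polynomially many shots in $1/\epsilon$, each stage is skipped with negligible probability and is cheap with probability at most $1/10$.*

*Proof.* Fix $k$. Condition on all hidden data except chain $k$ and $\zeta^{k+1}$. We compare two experiments.

In Experiment I, replace $[4\Delta_{k+1}-1]$ by one and $g_{k+1}$ by zero. This changes only shots that open stage $k+1$. The experiment can therefore be coupled to the real run through the choice of shots and readings in iteration $\nu_{k+1}$.

Up to and including iteration $\nu_k$, its readings are independent of $\zeta^{k+1}$. A reading is within distance less than one of at most one possible password, so each opens stage $k+1$ with probability at most $2^{-\ell^2}$. This proves the claim about skipping.

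Now stop the experiment just before it answers iteration $\nu_k+R_0$. Stop earlier if answering a batch would bring the shot count since the start of iteration $\nu_k$ above $S_0$. In either case, retain the readings of the unanswered batch. If the real stage is cheap, some recorded reading opens stage $k+1$.

Experiment II has the same stopping rule and one further change. In iteration $\nu_k+i-1$, for $i\ge1$, delete from $C_k$ all links with $a>i(p-1)$.

Every retained link has $a\le m/2$, so its weight does not involve $\zeta^{k+1}$. The entire record of Experiment II is therefore independent of that password, and it opens stage $k+1$ with negligible probability.

We next bound the relative entropy between the experiments, including the hidden data in both records. In Experiment II, the choices for iteration $\nu_k+i-1$ depend on chain $k$ only through its first $(i-1)(p-1)$ sites. Condition on those sites, the earlier record, the current choices and readings, and $\zeta^{k+1}$. The rest of the chain is still a uniformly random continuation, and every deleted link involves $p$ sites from that continuation.

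Replacing $j_a$ by its twin reverses link $a$ and preserves all earlier links. Distinct deleted links therefore have products of mean zero.

Each deleted link is a difference of two products of $p$ outputs. In either product, any given ordered tuple of distinct sites occurs with probability at most $D^{-p}$. At every parameter setting,

$$
w^2\sum_{\text{distinct }h_1,\dots,h_p}\ \prod_{c=1}^p(ru_{h_c})^2\le p!\,2^p.
$$

To see this, use $(t_0+t_n)^2\le2(t_0^2+t_n^2)$ and compare with the expansion of $w^{-1}=\prod(1+t^2)$. Hence

$$
\mathbb E(wL_{k,a})^2=O\big((m^2/D)^p\big).
$$

Summing over the deleted links, the two means of a shot differ in mean square by

$$
O\Big(\frac{\eta^2}{m}\Big(\frac{m^2}D\Big)^p\Big)=O(c/S_0).
$$

Two sign variables with means $\mu,\mu'\in[-1/2,1/2]$ have relative entropy at most $\frac43(\mu-\mu')^2$. The experiments differ on at most $S_0$ answered shots. By the chain rule, the relative entropy of II with respect to I is $O(c)$.

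For small enough $c$, Pinsker's inequality bounds their total variation distance by $1/20$. The stage is therefore cheap with probability at most $1/10$. ∎

To finish the proof of Theorem 2, consider an optimizer with $K\le TR_0/4$ iterations and $S\le TS_0/4$ shots. Append one iteration containing a single shot at its output.

By Lemmas 4 and 5, apart from an event of probability $o(1)$, success implies

$$
1=\nu_0<\nu_1<\dots<\nu_T\le K+1.
$$

The stages then occupy disjoint intervals of iterations. At most $K/R_0+S/S_0\le T/2$ of them are not cheap.

The expected number of cheap stages is at most $T/10$. By Markov's inequality, the optimizer succeeds with probability at most $1/5+o(1)$, averaged over the instances. It therefore fails the required guarantee on some instance.

Finally, $TR_0/4\ge m/(\epsilon\ell^{21})$ for small $\epsilon$, and $TS_0/4=\tilde\Omega(m\epsilon^{-3}(d/m^2)^p)$, which is (6). For $p=1$, the argument places no restriction on $K$. ∎

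## Appendix C: Proof of Theorem 3

**Upper bounds.** For $\alpha\le1/2$, apply Theorem 1 with $m=\lceil d^\alpha\rceil$. It uses at most $17d^\alpha/\epsilon$ iterations. Since $m^{p-1}<8/\epsilon$,

$$
\max\{1,d/m^2\}^{p-1}\le m^{(1/\alpha-2)(p-1)}\le(8/\epsilon)^{1/\alpha-2}.
$$

This gives $\tilde O(d\,\epsilon^{-1-1/\alpha})$ shots. The case $\alpha=1/2$ also covers all larger iteration budgets.

**Lower bounds.** For $\alpha<1/2$, take $m=\lceil d^\alpha\ell^{22}\rceil$, and let $p$ be the largest integer with $m^{p-1}\le\epsilon^{-1}\ell^{-20}$. For small $\epsilon$ we have $\epsilon^{-\alpha\kappa}\le m\le\sqrt d$, and $p\le1+1/(\alpha\kappa)$ takes only finitely many values. Theorem 2 therefore applies.

Maximality of $p$ gives $m^p>\epsilon^{-1}\ell^{-20}$, so

$$
(d/m^2)^p=\tilde\Omega\big(m^{p(1/\alpha-2)}\big)=\tilde\Omega\big(\epsilon^{2-1/\alpha}\big).
$$

Substitution in (6) gives $\tilde\Omega(d^\alpha\epsilon^{-1-1/\alpha})$.

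For an arbitrary iteration budget, apply Theorem 2 with $p=1$ and $m=\lceil d^\nu\rceil$. This gives $\tilde\Omega(d^{1-\nu}\epsilon^{-3})$ for every fixed $0<\nu<1/2$, and hence $d^{1-o(1)}\epsilon^{-3}$. ∎
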